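\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vlin}{V_{\mathrm{lin}}}
\newcommand{\Vstr}{V_{\mathrm{str}}}
\newcommand{\g}{\boldsymbol{g}}

\title{\LARGE \bf
On Linear Strategies for Decentralized Minimax Control without Signaling: Nested Subsystems Characterize a Horizon-Free Peak-Cost Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We study worst-case decentralized control of linear time-varying plants whose noises range independently over symmetric convex sets. We assume that agents cannot signal through the plant, and ask when linear strategies come within a horizon-independent factor of the best nonlinear strategy. For the peak cost and any fixed plant dimension of at least two, we prove that a communication network has this property if and only if its agents form nested subsystems, that is, of any two agents at least one can reach the other. For $N$ nested subsystems whose augmented state and noise have dimension at most $d$, the factor is $O(m^{3/2}\sqrt{\log m})$, where $m=(N+2)d$. For the square root of an additive quadratic cost, it is $O(\sqrt{m\log m})$. Both bounds hold for strategies that replace the common information by $N$ recursive linear estimates. On every other network, two-state plants force a peak-cost factor $\Omega(\log\log T/\log\log\log T)$ at horizon $T$. For a terminal norm on $\R^r$, the factor is at most $r$ on every network.
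\end{abstract}

\section{Introduction}

In vehicle platoons, supply chains and layered organizations, data often travels in one direction only, while safety limits must hold for every admissible disturbance. Such requirements lead to decentralized minimax control. A single controller can solve a minimax problem by dynamic programming over sets of feasible states \cite{br}, and the same is true of agents with partial history sharing \cite{gn}. Dave, Venkatesh and Malikopoulos \cite{dvm} introduced \textit{nested subsystems} to model one-directional communication. For finite systems with a terminal cost, they obtained optimal strategies with time-invariant domains. Two obstacles remain in their solution. Each subsystem adds one more power set to the information state, and additive costs make the domain grow with time again. They proposed specific dynamics and approximations with bounded loss as directions for further work. Their later results on additive costs and approximation \cite{dvm2,dvm3} concern a single controller.

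For linear dynamics, the natural approximation is a linear strategy. When agents cannot signal through the plant, linear strategies can be optimized by convex programming \cite{rl}, and they are optimal for Gaussian noise and quadratic cost \cite{hc}. They are also optimal in quadratic minimax teams with an energy bound on the noise \cite{gbr}, and finite-order $\mathcal{H}_\infty$ controllers are known for nested interconnections \cite{scherer,lessard}. The situation is different when each noise is confined to its own set. Linear strategies remain optimal in special cases \cite{ds,bip}, but nonlinear ones can be strictly better \cite{stoorvogel}, and the best linear controller can have arbitrarily large order \cite{mb}. General guarantees for affine decisions and linear estimates \cite{bg,jn} deteriorate with the number of uncertain parameters or constraints, which in control grows with the horizon. Duality gives lower bounds for individual instances \cite{sg,lb}, but no uniform ratio.

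In this paper, we determine on which communication networks the peak-cost loss of linear strategies is bounded uniformly in the horizon. Throughout, the plant is linear, the noise sets are symmetric and convex, and there is no signaling (Assumption \ref{as:pn}). The answer is exactly the class of nested subsystems of \cite{dvm} (Theorem \ref{thm:main}). It rests on two results.

(1) For nested subsystems, the iterated sets of \cite{dvm} can be replaced by $N$ linear estimates. The loss is polynomial in $N$ and in the dimensions of the noise and of the state augmented with private information. It does not depend on the horizon or on the plant coefficients. This holds for additive quadratic costs (Theorem \ref{thm:add}) and for peak costs (Theorem \ref{thm:peak}).

(2) If two agents cannot reach each other, no such bound exists for the peak cost, even with two states. The reason is that two agents with noisy copies of the same data can agree on more of it as their tolerance for disagreement grows. They can thus imitate arbitrarily many nested subsystems, and we show that the loss must grow with the number of subsystems.

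The obstruction is absent for a terminal norm cost, where the loss is at most the dimension of the terminal output on every network (Theorem \ref{thm:term}). We know of no earlier characterization of this kind. Our proofs borrow the static reduction of \cite{hc}, the minimum-entropy and risk-sensitive criteria of \cite{whittle,lessard}, and the use of Gaussian noise as a dual certificate \cite{gbr,jn}. Other borrowed ideas are credited where they appear.

Section \ref{sec:form} states the problem, and Section \ref{sec:static} converts it to a static one. Section \ref{sec:main} contains the upper bounds and the characterization. Section \ref{sec:ex} gives examples on the roles of dimension and signaling, and Section \ref{sec:con} lists open questions.

\section{Problem Formulation} \label{sec:form}

Finitely many agents act at times $t=0,\dots,T$ on the plant
\begin{align}
X_t&=A_tX_{t-1}+B_tU_{t-1}+E_tW_t,\\
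Y_t&=H_tX_t+F_tW_t,
\end{align}
where $X_{-1}=0$ and $U_{-1}=0$. The real vectors $U_t$ and $Y_t$ stack the actions and observations of all agents, and any of these parts may be empty. The noise $W_t$ covers the initial state, the disturbances and the measurement errors. It lies in a compact convex set $\mathcal{W}_t=-\mathcal{W}_t$ with nonempty interior. The noises are independent uncertain variables, so $W=W_{0:T}$ ranges over $\mathcal{W}:=\prod_t\mathcal{W}_t\subset\R^{n_w}$. We write $|\cdot|$ for the Euclidean norm and set $|a|_t:=\max_{w\in\mathcal{W}_t}a^\top w$.

A \textit{decision} $i$ is an agent at a given time. Its action is $U^i=g^i(I^i)$, where $I^i$ is a prescribed list of current or past observations and past actions. A \textit{strategy} $\g=(g^i)$ consists of Borel control laws whose closed-loop actions are bounded on $\mathcal{W}$. It is \textit{linear} if every $g^i$ is linear. Solving the open-loop equations gives
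\begin{equation} \label{eq:open}
I^i=\Gamma^iW+\textstyle\sum_{i'}\Delta^{ii'}U^{i'},
\end{equation}
where the sum runs over earlier decisions. The following condition, partial nestedness \cite{hc}, is in force everywhere except in Section \ref{sec:signal}.

\begin{assumption}[No signaling] \label{as:pn}
If $\Delta^{ii'}\neq0$, then $I^{i'}$ is a sublist of $I^i$.
\end{assumption}

Next, we state the properties of the model in \cite{dvm} that we need.

\begin{definition} \label{def:nested}
The agents form $N$ \textit{nested subsystems} if agent $k$ of subsystem $n$ has the list $(Y_t^{k,n},L_t^{k,n},C_t^n)$ at time $t$, and the following hold.

1) The \textit{common information} satisfies $C_0^n=\emptyset$ and $C_{t+1}^n=(C_t^n,Z_{t+1}^n)$, where $Z_{t+1}^{n+1}$ is a sublist of $Z_{t+1}^n$.

2) The \textit{private information} $L_0^{k,n}$ is empty. The entries of $L_{t+1}^{k,n}$ and $Z_{t+1}^n$ are taken from $(Y_t,L_t,U_t)$, where $L_t$ lists all private entries at time $t$.
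\end{definition}

For nested subsystems, the \textit{augmented state} is $\hat X_t:=(X_t,Y_t,L_t)$. The pair $(\hat X_{t+1},Z_{t+1}^n)$ is a linear function of $(\hat X_t,U_t,W_{t+1})$. Let $d\geq1$ bound the dimensions of all $\hat X_t$ and $W_t$, and set
\begin{equation}
m:=(N+2)d,\qquad \kappa_m:=14\sqrt{m\ln(9m)}.
\end{equation}

\begin{definition}
A \textit{network} is a directed graph on $K$ agents. At time $t$, agent $k$ knows the observations that agent $k'$ made up to time $t-\delta(k',k)$, where $\delta(k',k)\in[0,\infty]$ is the length of a shortest path from $k'$ to $k$. The network is \textit{nested} if, of any two agents, at least one can reach the other.
\end{definition}

\begin{remark} \label{rem:net}
A nested network satisfies Definition \ref{def:nested}. Its strongly connected components are totally ordered, so we take them as subsystems, numbered so that $n+1$ reaches $n$. Let $C_t^n$ contain the observations of subsystems $n,\dots,N$ up to time $t-K$, and let $L_t^{k,n}$ be the rest of the agent's past data. If $X_t$, $Y_t$ and $W_t$ have dimension at most $d_0$, we can take $d=(K+1)d_0$, and $N\leq K$.
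\end{remark}

Performance is measured through a finite vector $z$ of outputs. Each scalar output $z_j$ is a linear function of $(X_t,U_t)$ at one time $t=t(j)$. A \textit{terminal cost} is $\mathcal{J}(\g)=\sup_{W\in\mathcal{W}}\|z\|$, where $z\in\R^r$ is linear in $X_T$ and $\|\cdot\|$ is any norm. A \textit{running cost} is
\begin{equation} \label{eq:cost}
\mathcal{J}(\g)=\sup_{W\in\mathcal{W}}\;\max_{p\in\mathcal{P}}\Big(\sum_jp_jz_j^2\Big)^{1/2},
\end{equation}
where $\mathcal{P}$ is a nonempty compact convex set of nonnegative weights. If $\mathcal{P}$ is a single point, we call \eqref{eq:cost} an \textit{additive cost}. If $\mathcal{P}$ is the unit simplex, it is the \textit{peak cost} $\sup_W\max_j|z_j|$.

\begin{problem}
Let $V$ be the infimum of $\mathcal{J}$ over all strategies, and let $\Vlin$ be the infimum over linear strategies. Determine when $\Vlin\leq cV$ holds with a factor $c$ that depends only on the dimensions and the network.
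\end{problem}

\begin{remark}
A peak cost of at most $1$ expresses symmetric polyhedral constraints on the states and actions. Thus, $c$ is the factor by which the noise sets must shrink for a linear strategy to meet constraints that some nonlinear strategy meets. Affine strategies are no better than linear ones, because $\mathcal{W}$ is symmetric and the costs are seminorms of $z$.
\end{remark}

\section{Equivalent System with Static Information} \label{sec:static}

In this section, we remove the feedback from the problem and show how to average a nonlinear strategy into a linear one. The first step is due to Ho and Chu \cite{hc}.

\begin{lemma} \label{lem:static}
The closed-loop actions of strategies are exactly the maps $U^i=\mu^i(\Gamma^iW)$ with $\mu^i$ Borel and bounded on $\Gamma^i\mathcal{W}$. Linear strategies correspond to linear $\mu^i$.
\end{lemma}

\begin{proof}
We use induction on time. If $\Delta^{ii'}\neq0$, then $\Gamma^{i'}W$ is a subvector of $\Gamma^iW$. Given $\g$, every action in \eqref{eq:open} is therefore a function of $\Gamma^iW$, and so are $I^i$ and $U^i$. Conversely, given $(\mu^i)$, decision $i$ can compute every action in \eqref{eq:open} from a sublist of $I^i$, and hence recover $\Gamma^iW$. Both constructions preserve linearity.
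\end{proof}

Consequently, there are fixed matrices $\Phi_0$ and $\Theta^i$ such that the output of any strategy is
\begin{equation}
z=f(W)=\Phi_0W+\textstyle\sum_i\Theta^i\mu^i(\Gamma^iW).
\end{equation}
Linear strategies give $z=\Phi W$, with $\Phi$ in the affine space $\mathcal{A}:=\{\Phi_0+\sum_i\Theta^iQ^i\Gamma^i\}$, where the matrices $Q^i$ are free. For a peak cost and box-shaped noise sets, $\Vlin$ is thus the value of a linear program of polynomial size.

\begin{lemma} \label{lem:avg}
Let $f$ be the output map of a strategy. Let $\varphi$ be a Lipschitz probability density on $\R^k$ with compact support, and let the matrix $G$ map this support into $\mathcal{W}$. Then some $\Phi'\in\mathcal{A}$ satisfies
\begin{equation} \label{eq:avg}
\Phi'G=-\int f(Gy)\,\nabla\varphi(y)^\top dy.
\end{equation}
\end{lemma}

\begin{proof}
Set $\mu^i=0$ outside $\Gamma^i\mathcal{W}$, and let $M^i:=-\int\mu^i(\Gamma^iGy)\nabla\varphi(y)^\top dy$. If $\Gamma^iGe=0$, the first factor is constant on each line parallel to $e$, while $e^\top\nabla\varphi$ integrates to zero on almost every such line. Hence $M^ie=0$, and so $M^i=Q^i\Gamma^iG$ for some $Q^i$. Finally, $-\int y\nabla\varphi(y)^\top dy$ is the identity matrix.
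\end{proof}

This integration by parts is the one behind the van Trees inequality \cite{gl}. Its use here is that it respects the information of every agent at once.

\section{Main Results} \label{sec:main}

We begin with terminal costs, which need only Lemma \ref{lem:avg}. We then treat running costs for nested subsystems, and finally prove that nestedness is necessary for the peak cost.

\subsection{Analysis for a Terminal Cost}

\begin{theorem} \label{thm:term}
Under Assumption \ref{as:pn}, any terminal cost with $z\in\R^r$ satisfies $\Vlin\leq rV$. In particular, linear strategies are optimal when $r=1$.
\end{theorem}

\begin{proof}
The cost of $\Phi$ is the norm $\max\tr(\Phi\,w\eta^\top)$, where the maximum is over $w\in\mathcal{W}$ and $\|\eta\|_*\leq1$, and $\|\cdot\|_*$ is the dual norm. By the Hahn--Banach theorem, some convex combination $G$ of the matrices $w\eta^\top$ satisfies $\tr(\Phi G)=\Vlin$ for all $\Phi\in\mathcal{A}$. This $G$ maps the unit ball of $\|\cdot\|$ into $\mathcal{W}$.

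Apply Lemma \ref{lem:avg} to any $\g$, with $\varphi(y)=c(1-\|y\|^a)_+$ on $\R^r$ and $a\geq1$. If the unit ball has volume $v$, the integral of $\|y\|^a$ over it is $vr/(r+a)$, so $c=(r+a)/(av)$. Moreover, $\|\nabla\varphi\|_*=ca\|y\|^{a-1}$ almost everywhere on the ball. Taking traces in \eqref{eq:avg} gives
\begin{equation*}
\Vlin\leq\mathcal{J}(\g)\int\|\nabla\varphi\|_*\,dy=\mathcal{J}(\g)\,\frac{r(r+a)}{r+a-1}.
\end{equation*}
Letting $a\to\infty$ completes the proof.
\end{proof}

\subsection{Linear Information States for Nested Subsystems} \label{sec:info}

In this subsection and the next two, the agents form nested subsystems and the cost is \eqref{eq:cost}. We look for strategies with the structural form of \cite[Theorem 4]{dvm}, with vectors in place of sets.

\begin{definition}
A strategy is \textit{structured} if there are vectors $\Pi_t^n$ of dimension at most $d$, with $\Pi_0^n=0$, and linear maps $\tilde g_t^{k,n}$ and $\tilde f_t^n$ such that
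\begin{align}
U_t^{k,n}&=\tilde g_t^{k,n}\big(Y_t^{k,n},L_t^{k,n},\Pi_t^{n:N}\big), \label{eq:s1}\\
\Pi_{t+1}^n&=\tilde f_t^n\big(\Pi_t^{n:N},Z_{t+1}^n\big). \label{eq:s2}
\end{align}
The infimum of $\mathcal{J}$ over these strategies is $\Vstr\geq\Vlin$.
\end{definition}

We may assume that every action coordinate is an output and that all weights in $\mathcal{P}$ are positive. To arrange this, append the actions to $z$ with weight zero, and then add $\epsilon$ to every weight. No cost decreases, and the cost of a fixed strategy returns to its original value as $\epsilon\to0$. Hence a bound $\Vstr\leq c\mathcal{J}(\g)$ for all $\epsilon>0$ carries over to the original cost.

Let $\mathcal{S}_t$ be the set of matrices $S\succeq0$ with $a^\top Sa\leq|a|_t^2$ for all $a$. It is compact and convex. It contains a positive multiple of the identity, and also $ww^\top$ for each $w\in\mathcal{W}_t$. For a symmetric block-diagonal matrix $\Lambda=\mathrm{diag}(\Lambda_0,\dots,\Lambda_T)$, define
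\begin{equation*}
\beta_t(\Lambda_t):=\max_{S\in\mathcal{S}_t}\tr(\Lambda_tS),\qquad \beta(\Lambda):=\sum_t\beta_t(\Lambda_t).
\end{equation*}
Then $w^\top\Lambda_tw\leq\beta_t(\Lambda_t)$ for all $w\in\mathcal{W}_t$.

\begin{problem} \label{prob:ent}
Given $\theta>0$, $p\in\mathcal{P}$ and $D:=\mathrm{diag}(p)$, minimize $\beta(\Lambda)-\theta\ln\det(\Lambda-\Phi^\top D\Phi)$ over $\Phi\in\mathcal{A}$ and block-diagonal $\Lambda\succ\Phi^\top D\Phi$.
\end{problem}

\begin{lemma} \label{lem:kkt}
Problem \ref{prob:ent} has a unique solution $(\Phi,\Lambda)$, which is continuous in $p$. The matrix $\Sigma:=\theta(\Lambda-\Phi^\top D\Phi)^{-1}$ has diagonal blocks $\Sigma_{tt}\in\mathcal{S}_t$, and
\begin{equation} \label{eq:kkt}
\beta(\Lambda)=\theta n_w+\min_{\Phi'\in\mathcal{A}}\tr(D\Phi'\Sigma\Phi'^\top).
\end{equation}
\end{lemma}

\begin{proof}
For some $c>0$, the objective is at least $c\tr\Lambda-\theta n_w\ln\tr\Lambda$. On a sublevel set, this bounds $\Lambda$, hence $\Phi$, and the determinant stays away from zero. These bounds are uniform over $p\in\mathcal{P}$, and they give existence. The function $-\ln\det$ is strictly convex and strictly decreasing, and $D\succ0$, so the objective is strictly convex. Uniqueness follows, and uniqueness with the uniform bounds gives continuity.

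Optimality in $\Lambda_t$ says that $\Sigma_{tt}$ is a subgradient of the support function $\beta_t$ at $\Lambda_t$. Thus $\Sigma_{tt}\in\mathcal{S}_t$ and $\tr(\Lambda_t\Sigma_{tt})=\beta_t(\Lambda_t)$. Summing over $t$ gives $\beta(\Lambda)=\tr(\Lambda\Sigma)=\theta n_w+\tr(D\Phi\Sigma\Phi^\top)$. Optimality in $\Phi$ says that $\tr(\Sigma\Phi^\top D(\Phi'-\Phi))=0$ for all $\Phi'\in\mathcal{A}$. Hence $\Phi$ attains the minimum in \eqref{eq:kkt}.
\end{proof}

The next lemma is the only step of the upper bounds that uses nestedness.

\begin{lemma} \label{lem:struct}
The solution $\Phi$ of Problem \ref{prob:ent} is realized by a structured strategy. In its closed loop, with $S_t:=(\hat X_t,\Pi_t^{1:N})$, the outputs at time $t$ are linear in $S_t$, and $S_{t+1}$ is linear in $(S_t,W_{t+1})$.
\end{lemma}

\begin{proof}
Let $\g$ be a linear strategy that realizes $\Phi$. For $\Phi'\in\mathcal{A}$, consider
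\begin{equation*}
\mathcal{I}(\Phi'):=\int\exp\big(-\tfrac12w^\top(\Lambda-\Phi'^\top D\Phi')w\big)\,dw.
\end{equation*}
This is a constant times $\det(\Lambda-\Phi'^\top D\Phi')^{-1/2}$ if the matrix is positive definite, and it is infinite otherwise. Hence $\Phi$ minimizes $\mathcal{I}$.

Let $\mathbb{P}_t$ be the law of $W$ with density proportional to $\exp\big(\frac12\sum_{t(j)<t}p_jz_j^2-\frac12W^\top\Lambda W\big)$, where $z=\Phi W$. It is a nondegenerate centered Gaussian law under which $W_{t+1:T}$ is independent of $W_{0:t}$. In the closed loop of $\g$, define
\begin{gather*}
\Pi_t^n:=\E_t[\hat X_t\mid C_t^n],\qquad \bar C^n:=\E_t[C_t^n\mid\Pi_t^{n:N}],\\
R^n:=C_t^n-\bar C^n.
\end{gather*}
By nestedness, all three are linear functions of $C_t^n$. The residual $R^n$ is uncorrelated with $\Pi_t^{n:N}$. It is also uncorrelated with $\hat X_t-\Pi_t^n$ and with $\Pi_t^{n'}-\Pi_t^n$ for $n'<n$, since these have zero mean given $C_t^n$. Therefore $R^{1:N}$ is independent of $(S_t,W_{t+1:T})$ under $\mathbb{P}_t$.

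Define a linear strategy $\g'$ that agrees with $\g$ before time $t$. From time $t$ on, each agent of subsystem $n$ uses its old laws with $\bar C^n$ substituted for the sublist $C_t^n$. Let $z_+$ and $z_+'$ be the outputs of $\g$ and $\g'$ at times $t,\dots,T$. Running the augmented dynamics forward expresses $z_+$ as a linear function of $(\hat X_t,C_t^{1:N},W_{t+1:T})$, and $z_+'$ as the same function of $(\hat X_t,\bar C^{1:N},W_{t+1:T})$. Hence
\begin{equation*}
z_+'=\E_t[z_+\mid S_t,W_{t+1:T}].
\end{equation*}
For both strategies, $\mathcal{I}$ is the same constant times the $\mathbb{P}_t$-expectation of $\exp(\frac12\sum_{t(j)\geq t}p_jz_j^2)$, evaluated at their own outputs. This function is strictly convex. Jensen's inequality and the minimality of $\Phi$ force $z_+'=z_+$ almost surely, and then for every $W$ by linearity. The outputs include $U_t$, so \eqref{eq:s1} holds, and the outputs at time $t$ are linear in $S_t$.

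It follows that $d\mathbb{P}_{t+1}/d\mathbb{P}_t$ is a function of $S_t$. Thus $R^n$ remains independent of $(S_t,W_{t+1})$ under $\mathbb{P}_{t+1}$. Knowing $C_{t+1}^n$ is equivalent to knowing $(\Pi_t^{n:N},Z_{t+1}^n,R^n)$, and $(\hat X_{t+1},Z_{t+1}^n)$ is linear in $(S_t,W_{t+1})$. Therefore
\begin{equation*}
\Pi_{t+1}^n=\E_{t+1}[\hat X_{t+1}\mid\Pi_t^{n:N},Z_{t+1}^n].
\end{equation*}
This proves \eqref{eq:s2} and the recursion for $S_t$. All these identities hold for every $W$, so the structured strategy they define reproduces the closed loop of $\g$.
\end{proof}

\subsection{Analysis for an Additive Cost}

Equation \eqref{eq:kkt} says that Gaussian noise with covariance $\Sigma$ is costly for every linear strategy. To test a nonlinear strategy, we need a substitute for this noise that never leaves $\mathcal{W}$. Truncation at each time would lose a factor that grows with $T$. The following lemma, proved in Appendix A, avoids this loss for Markov processes.

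\begin{lemma} \label{lem:bounded}
Let $\xi_0,\dots,\xi_T$ be a centered Gaussian Markov sequence of vectors of dimension at most $m$, where $m\geq3$. There are matrices $G_t$ and a compactly supported Lipschitz density $\varphi$ on some $\R^k$ such that:

1) $(G_ty)_t$ has the law of $(\xi_t)_t$ when $y$ is standard normal;

2) $\int_{\varphi>0}\nabla\varphi\nabla\varphi^\top/\varphi\,dy\preceq2I$;

3) $|a^\top G_ty|\leq(\kappa_m/\sqrt2)\,\mathrm{Var}(a^\top\xi_t)^{1/2}$ for all $a$, all $t$, and all $y$ in the support of $\varphi$.
\end{lemma}

\begin{theorem} \label{thm:add}
For nested subsystems under Assumption \ref{as:pn}, any additive cost satisfies $\Vstr\leq\kappa_mV$, for every horizon.
\end{theorem}

\begin{proof}
We first show that, for any running cost, any $p\in\mathcal{P}$ and any strategy $\g$, the solution of Problem \ref{prob:ent} satisfies
\begin{equation} \label{eq:key}
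\beta(\Lambda)\leq\kappa_m^2\mathcal{J}(\g)^2+\theta n_w.
\end{equation}
Let $W$ be centered Gaussian with covariance $\Sigma$. By Lemma \ref{lem:struct}, its density is a product over $t$ of functions of $\xi_t:=(S_t,W_t)$, and the factors after time $t$ depend on $W_{0:t}$ only through $S_t$. Hence $(\xi_t)$ is Markov, with dimension at most $m$.

Apply Lemma \ref{lem:bounded}, and let $G$ collect the rows that represent $W$, so that $GG^\top=\Sigma$. Put $\rho:=\kappa_m/\sqrt2$. Since $\Sigma_{tt}\in\mathcal{S}_t$, the matrix $G/\rho$ maps the support of $\varphi$ into $\mathcal{W}$. Lemma \ref{lem:avg} and the Cauchy--Schwarz inequality give $\Phi'\in\mathcal{A}$ whose rows satisfy
\begin{equation*}
|\Phi_j'G|^2\leq2\rho^2\int f_j(Gy/\rho)^2\varphi(y)\,dy.
\end{equation*}
Multiplying by $p_j$ and summing yields $\tr(D\Phi'\Sigma\Phi'^\top)\leq\kappa_m^2\mathcal{J}(\g)^2$. Together with \eqref{eq:kkt}, this proves \eqref{eq:key}.

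For an additive cost, the structured strategy of Lemma \ref{lem:struct} has squared cost $\max_{w\in\mathcal{W}}w^\top\Phi^\top D\Phi w\leq\beta(\Lambda)$. Now let $\theta\to0$.
\end{proof}

\subsection{Extension to the Peak Cost}

We pass from quadratic to peak bounds with a time-varying analogue of the gain comparison of Boyd and Doyle \cite{bd}.

\begin{lemma} \label{lem:hilbert}
Let $\Psi$ be a matrix with rows $j$, column blocks $s=0,\dots,T$, and spectral norm at most $1$. Suppose that $\Psi_{js}=0$ for $s>t(j)$, and that for each $t$ the submatrix with $t(j)\geq t\geq s$ has rank at most $m$. Then the scalar matrix $(|\Psi_{js}|)$ has spectral norm at most $8\pi m$.
\end{lemma}

\begin{proof}
It suffices to bound $\sum a_jb_s|\Psi_{js}|$ for unit vectors $a,b$ with positive entries. Order all indices by time, with block $s$ just before the rows of time $s$. In this order, assign them consecutive subintervals of $[0,2]$ with lengths $a_j^2$ and $b_s^2$ and midpoints $x_j$ and $x_s$. For $\tau\in[0,2]$, the submatrix of $\Psi$ with $x_s<\tau<x_j$ has rank at most $m$, so its nuclear norm is at most $m$.

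On the same indices, the matrix $\big(a_jb_s/(x_j-x_s)\big)$ has spectral norm at most $4\pi$. To see this, take nonnegative unit vectors $u,v$. Let $F$ equal $\sqrt2u_j/a_j$ on the right half of interval $j$, let $F'$ equal $\sqrt2v_s/b_s$ on the left half of interval $s$, and let both vanish elsewhere. These functions have unit $L^2$ norm and lie on opposite sides of $\tau$. Points $x,x'$ in these halves satisfy $x-x'\leq2(x_j-x_s)$. Hilbert's inequality \cite{hlp}, which says that the kernel $1/(x+x')$ has norm $\pi$ on $L^2(0,\infty)$, therefore gives
\begin{equation*}
\frac14\sum\frac{u_jv_sa_jb_s}{x_j-x_s}\leq\iint\frac{F(x)F'(x')}{x-x'}\,dx\,dx'\leq\pi.
\end{equation*}

Multiplying each entry by a unit row vector in the direction of $\Psi_{js}$ does not increase this norm. Pairing the result with the submatrix of $\Psi$ gives
\begin{equation*}
\sum_{x_s<\tau<x_j}\frac{a_jb_s|\Psi_{js}|}{x_j-x_s}\leq4\pi m.
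\end{equation*}
Integration over $\tau\in[0,2]$ completes the proof.
\end{proof}

\begin{theorem} \label{thm:peak}
For nested subsystems under Assumption \ref{as:pn}, any running cost, including the peak cost, satisfies $\Vstr\leq8\pi m\kappa_mV$, for every horizon.
\end{theorem}

\begin{proof}
Fix $\theta$ and $\g$. For $p\in\mathcal{P}$, let $(\Phi,\Lambda)$ solve Problem \ref{prob:ent}, and set $\gamma_j(p):=\max_{w\in\mathcal{W}}(\Phi_jw)^2$. The matrix $\Psi:=D^{1/2}\Phi\Lambda^{-1/2}$ is a contraction. By Lemma \ref{lem:struct}, the outputs from time $t$ on depend on $W_{0:t}$ only through $S_t$, so Lemma \ref{lem:hilbert} applies to $\Psi$. Since
\begin{equation*}
\sqrt{p_j\gamma_j(p)}\leq\textstyle\sum_s|\Psi_{js}|\sqrt{\beta_s(\Lambda_s)},
\end{equation*}
we obtain from \eqref{eq:key} that
\begin{equation} \label{eq:weighted}
p^\top\gamma(p)\leq(8\pi m)^2\big(\kappa_m^2\mathcal{J}(\g)^2+\theta n_w\big).
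\end{equation}
The map sending $p$ to the Euclidean projection of $p+\gamma(p)$ onto $\mathcal{P}$ is continuous by Lemma \ref{lem:kkt}. By Brouwer's theorem, it has a fixed point $p^*$, and then $p^\top\gamma(p^*)\leq p^{*\top}\gamma(p^*)$ for all $p\in\mathcal{P}$. The squared cost of the structured strategy for $p^*$ is therefore at most the right side of \eqref{eq:weighted}. Now let $\theta\to0$.
\end{proof}

\subsection{Necessity of Nested Subsystems}

We first construct a two-state plant that is controlled with many grades of information, and then show that two agents can imitate all the grades.

Fix $h\geq2$ and a complete binary tree with $2^h$ leaves. Number its internal nodes $1,\dots,q$, where $q=2^h-1$, with deeper nodes first. For a leaf $\lambda$, let $\sigma_k(\lambda)$ be $1$ if $\lambda$ lies in the left subtree of node $k$, $-1$ if it lies in the right subtree, and $0$ otherwise. Put $\eta:=1/(h+1)$. The plant runs in two phases.

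\textit{1) Observation phase.} For each depth $j=0,\dots,h-1$, let $\Omega_j$ be the set of sign vectors $\omega=(\omega_k)$ indexed by the nodes of depth $j$. Order $\Omega_j$ lexicographically, with lower-numbered nodes more significant, and let $\langle\cdot\rangle_j$ denote the average over $\Omega_j$. There is one time step $\tau=(j,\omega')$ for each $\omega'\in\Omega_j$, taken block by block in this order. It carries a disturbance $w_j(\omega')\in[-1,1]$. For a node $k$ of depth $j$, define
\begin{gather*}
c_k:=\langle\omega_k\,w_j(\omega)\rangle_j,\qquad x:=\textstyle\sum_{k=1}^q\eta^kc_k,\\
s_\tau:=\langle\mathbf{1}\{\omega\leq\omega'\}\,w_j(\omega)\rangle_j.
\end{gather*}
One state variable holds the running sum $s_\tau$, and a second accumulates $x$. The \textit{grade} $\ell(\tau)$ is the largest $k$ such that the indicator in $s_\tau$ depends on $\omega_k$, or $0$ if it is constant. Fixing the signs with index at most $k$ selects an interval of $\Omega_j$, so $c_k$ is a linear function of the sums of grade at most $k$. Also, Bessel's inequality at each depth gives
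\begin{equation} \label{eq:bessel}
|c_k|\leq1,\qquad\textstyle\sum_kc_k^2\leq h.
\end{equation}

\textit{2) Action phase.} There is one time step for each leaf, from left to right, with one scalar action. The action at the first leaf is called $u_{q+1}$. At any other leaf it is called $u_k$, where $k$ is the lowest common ancestor of this leaf and the previous one. The first state variable is reset and now accumulates the actions. The output at leaf $\lambda$ is
\begin{equation}
z_\lambda:=x\textstyle\sum_k\eta^{-k}\sigma_k(\lambda)+a_\lambda,
\end{equation}
where $a_\lambda$ is the sum of the actions up to and including $\lambda$.

The two phases take fewer than $2^{2^h}$ steps in total. A \textit{graded strategy} chooses each $u_k$ as a function of the sums $s_\tau$ with $\ell(\tau)<k$.

\begin{lemma} \label{lem:graded}
Every linear graded strategy has peak cost at least $h$. Some graded strategy with Lipschitz laws has peak cost at most $b_h:=1+7\ln(1+\sqrt h)$.
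\end{lemma}

\begin{proof}
Under a linear strategy, $z_\lambda=\sum_j\langle f_{\lambda j}w_j\rangle_j$ for some kernels $f_{\lambda j}$ on $\Omega_j$, and the worst case of $|z_\lambda|$ is $\sum_j\langle|f_{\lambda j}|\rangle_j$. Fix a node $k$ of depth $j$, and average $\sigma_k(\lambda)z_\lambda$ over the leaves below $k$. The functions $\sigma_i$ are orthogonal. An action whose index lies outside the subtree of $k$ contributes equally to all these leaves, and cancels. The average is thus $\eta^{-k}x$ plus a combination of actions $u_i$ with $i\leq k$. Its kernel on $\Omega_j$ is $\omega_k$ plus a function that does not depend on $\omega_k$, so this kernel has mean absolute value at least $1$. Hence $\langle|f_{\lambda j}|\rangle_j$ is at least $1$ on average over the leaves below $k$, and therefore on average over all leaves. Summing over $j$ proves the first claim.

For the second claim, we define recursively a vector $v^k$ indexed by the leaves below $k$, starting from $0$ at each leaf. If the children of $k$ carry $v'$ and $v''$, let
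\begin{equation*}
v^k:=(v'+c_k,\;v''-c_k)-m_k,
\end{equation*}
where scalars are added to every entry and $m_k$ makes the largest and smallest entries of $v^k$ sum to zero. Then $m_k$ is a Lipschitz function of $c_1,\dots,c_k$. If $R,R',R''$ are the maximum norms of $v^k,v',v''$, then
\begin{equation} \label{eq:strahler}
R\leq\max\big\{R',\,R'',\,\tfrac12(R'+R'')+|c_k|\big\}.
\end{equation}
As with Strahler numbers, $R$ increases only when both subtrees are costly.

Let $e$ be the sum of $c_i^2$ over the subtree of $k$, including $k$, and let $\phi(e):=7\ln(1+\sqrt e)$. We claim that $R\leq\phi(e)$. The function $y\mapsto7\ln\frac{1+y}{1+y/\sqrt2}$ is concave and increasing, vanishes at $0$, and exceeds $1$ at $y=1$. Therefore $\phi(e)-\phi(e/2)\geq\min\{1,\sqrt e\}\geq|c_k|$. By induction and the concavity of $\phi$, we have $\frac12(R'+R'')\leq\phi(e/2)$, so \eqref{eq:strahler} proves the claim. By \eqref{eq:bessel}, the root vector satisfies $|v^q_\lambda|\leq\phi(h)$.

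Now choose the actions so that
\begin{equation*}
a_\lambda=-\sum_{k\text{ above }\lambda}\Big(m_k+\sigma_k(\lambda)\sum_{i<k}\eta^{i-k}c_i\Big).
\end{equation*}
Consider consecutive leaves with lowest common ancestor $k$. In the difference of their values $a_\lambda$, the term $m_k$ and the terms of all proper ancestors of $k$ cancel. What remains depends only on $c_1,\dots,c_{k-1}$, so the strategy is graded. Finally,
\begin{equation*}
z_\lambda=v_\lambda^q+\sum_{k\text{ above }\lambda}\sigma_k(\lambda)\sum_{i>k}\eta^{i-k}c_i,
\end{equation*}
and the last term has size at most $h\eta/(1-\eta)=1$.
\end{proof}

\begin{remark}
Give each grade $0,\dots,q$ to one agent, who observes the sums of that grade and passes them to all higher grades. This yields $N=2^h$ nested subsystems with $d=3$. By Lemma \ref{lem:graded}, the factor in Theorem \ref{thm:peak} must be $\Omega(\log N/\log\log N)$ even for $d=3$. Thus, in decentralized problems, no bound in terms of the plant dimension alone is possible.
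\end{remark}

We can now prove the characterization.

\begin{theorem} \label{thm:main}
Fix a network on $K$ agents and an integer $d_0\geq2$. Consider peak costs for plants that satisfy Assumption \ref{as:pn} on this network and in which $X_t$, $Y_t$ and $W_t$ have dimension at most $d_0$. A constant $c$ with $\Vlin\leq cV$ for all such plants and all horizons exists if and only if the network is nested. More precisely:

1) If the network is nested, then $\Vlin\leq\Vstr\leq8\pi m\kappa_mV$ with $m=(K+1)(K+2)d_0$.

2) Otherwise, for every $h\geq2$ and $T\geq2^{2^h}$, some such plant has $\Vlin\geq h-1$ and $V\leq1+7\ln(1+\sqrt h)$.
\end{theorem}

\begin{proof}
The first part follows from Remark \ref{rem:net} and Theorem \ref{thm:peak}.

For the second part, take agents $a$ and $b$ neither of which can reach the other. The other agents get no observations or actions. We use the plant above, padded with idle steps. For a small $\epsilon\in(0,1)$, set $\epsilon_\ell:=\epsilon^{2(q+1-\ell)}$ for $\ell=0,\dots,q+1$. In the observation phase, the two agents see
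\begin{equation*}
Y_\tau^a=s_\tau,\qquad Y_\tau^b=s_\tau+\epsilon_{\ell(\tau)}v_\tau,
\end{equation*}
where $v_\tau\in[-1,1]$ is a second noise coordinate. They observe nothing afterwards. At the step of $u_k$, they choose scalar actions $U_k^a$ and $U_k^b$. The plant receives $u_k=U_k^a$, and we add the output
\begin{equation} \label{eq:agree}
(U_k^a-U_k^b)/(\epsilon\,\epsilon_k).
\end{equation}
All dimensions are at most $2$. No action affects an observation, so Assumption \ref{as:pn} holds. Each of the two agents knows only its own observations.

Let both agents apply the Lipschitz laws of Lemma \ref{lem:graded} to their own data. These laws do not depend on $\epsilon$. Their arguments for $u_k$ differ by at most $\epsilon_{k-1}=\epsilon^2\epsilon_k$ in each entry, so \eqref{eq:agree} is $O(\epsilon)$. Hence $V\leq b_h$ for small $\epsilon$.

Next, take a linear strategy with cost at most $h$, and write $U_k^b=\sum_\tau\alpha_{k\tau}Y_\tau^b$. Set $v_\tau=1$ for a single $\tau$ and all other noises to zero. Then $U_k^a=0$, and \eqref{eq:agree} gives $|\alpha_{k\tau}|\epsilon_{\ell(\tau)}\leq h\epsilon\epsilon_k$. Thus $|\alpha_{k\tau}|\leq h\epsilon$ whenever $\ell(\tau)\geq k$.

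Now set every $v_\tau$ to zero and let the disturbances be arbitrary. Using \eqref{eq:agree} again, together with $|s_\tau|\leq1$, we obtain
\begin{equation*}
\Big|U_k^a-\sum_{\ell(\tau)<k}\alpha_{k\tau}s_\tau\Big|\leq h\epsilon(T+1).
\end{equation*}
The sums on the left define a linear graded strategy, whose outputs differ from the actual $z_\lambda$ by at most $2^hh\epsilon(T+1)$. For small $\epsilon$ this is at most $1$, and Lemma \ref{lem:graded} shows that the cost is at least $h-1$.
\end{proof}

\section{Examples} \label{sec:ex}

\subsection{Dependence on the Dimension}

Let $r$ be a power of two, and let $a_0,\dots,a_{r-1}\in\{\pm1\}^r$ be orthogonal. A single agent with perfect recall controls
\begin{equation*}
X_{t+1}=X_t-U_ta_t/r,\qquad Y_{t+1}=a_t^\top X_{t+1},
\end{equation*}
up to $T=r$. The only uncertainty is $X_0=w$, with $\|w\|_1\leq1$. At time $t$, the agent knows $a_s^\top w$ for $s<t$, and $rX_T=\sum_t(a_t^\top w-U_t)a_t$. Every linear strategy gives $X_T=\Phi w$ with $\tr\Phi=r$. Some coordinate vector $w$ then gives $|X_T|\geq\|X_T\|_\infty\geq1$.

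A nonlinear strategy can use the exponentiated gradient predictor of \cite{kw}. Let $\psi(y):=\ln\sum_i2\cosh y_i$. Then $\psi(y)\geq\|y\|_\infty$, $\psi(0)=\ln2r$, and the second derivative of $\psi$ along each $a_t$ is at most $1$. Starting from $y_0=0$, set
\begin{equation*}
e_t:=a_t^\top(w-\nabla\psi(y_t)),\qquad y_{t+1}:=y_t+e_ta_t.
\end{equation*}
The nonnegative quantity $\psi(y_t)-y_t^\top w$ decreases by at least $e_t^2/2$ at step $t$, so $\sum_te_t^2\leq2\ln2r$. The choice $U_t=a_t^\top\nabla\psi(y_t)$ therefore gives $|X_T|^2\leq2\ln(2r)/r$.

Alternatively, add $\zeta_t:=a_t^\top\nabla\psi(y_t')$ to this action, where $y_0'=0$ and $y_{t+1}':=y_t'+(e_t-\zeta_t)a_t$. Then $\psi(y_{t+1}')\leq\psi(y_t')+(e_t^2-\zeta_t^2)/2$ and $rX_T=y_T'$, so $\|X_T\|_\infty\leq2\ln(2r)/r$.

Hence the dependence on the dimension in Theorem \ref{thm:term}, and in Theorem \ref{thm:add} for fixed $N$, is optimal up to logarithmic factors. The exponent of $d$ in Theorem \ref{thm:peak} cannot be smaller than $1$.

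\subsection{The Role of Signaling} \label{sec:signal}

A bounded-noise version of Witsenhausen's example \cite{wit,gs} shows that Assumption \ref{as:pn} cannot be dropped from Theorem \ref{thm:add}. Let $M\geq2$. Agent $1$ sees $X_0\in[-M,M]$ and produces $X_1=X_0+U_0$. Agent $2$ sees only $X_1+v$, with $|v|\leq1$, and produces $X_2=X_1+U_1$. The only link leads from agent $2$ to agent $1$, so the network is nested. The cost is $(U_0^2+M^2X_2^2)^{1/2}$.

Rounding $X_1$ to a multiple of $3$ lets agent $2$ recover it exactly, so $V\leq3/2$. A linear strategy has $X_1=\alpha X_0$ and $U_1=-\alpha'(X_1+v)$. Its cost is at least $M/2$ if $|1-\alpha|\geq1/2$ or $|\alpha'|\geq1/2$, and at least $M^2/4$ otherwise. Thus $\Vlin\geq M/2$. The same bounds hold for the peak cost $\max\{|U_0|,M|X_2|\}$.

\section{Conclusion} \label{sec:con}

For linear plants with symmetric convex noise sets and no signaling, nested subsystems are exactly the networks on which linear strategies approximate the optimal peak cost uniformly in the horizon. On these networks, $N$ linear estimates serve as approximate information states for both peak and additive quadratic costs. Several questions remain open. The best exponent of $d$ for the peak cost lies between $1$ and $3/2$, and the gap in the dependence on $N$ is much wider. Our converse uses time-varying plants with widely separated scales, and it does not decide whether nestedness is necessary for time-invariant plants or for additive costs. Sums of unsquared norms are not covered by our upper bounds.

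\section*{Appendix A - Proof of Lemma \ref{lem:bounded}}

\textit{Step 1) Reduction to scalar processes.} Whiten each $\xi_t$ and pad it with fresh independent standard normal variables. This gives a Gaussian Markov sequence $(\zeta_t)$ of standard normal vectors in $\R^m$, with $\xi_t$ linear in $\zeta_t$. Write $\E[\zeta_{t+1}\mid\zeta_{0:t}]=M_t\zeta_t$. By successive QR factorizations, we can change the orthonormal coordinates of $\zeta_1,\zeta_2,\dots$ so that every $M_t$ is upper triangular with a nonnegative diagonal. Represent the whole sequence as a linear image of a standard normal vector $y\in\R^k$. This defines $G_t$ and proves property 1.

Fix a coordinate $i$, and write $\zeta_{t,i}=v_t^\top y$ with $|v_t|=1$. For $s<t$, the covariance of $\zeta_t$ and $\zeta_s$ is $M_{t-1}\cdots M_s$. By triangularity, $v_t^\top v_s=\alpha_s\cdots\alpha_{t-1}$, where $\alpha_t:=(M_t)_{ii}\in[0,1]$.

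\textit{Step 2) A Haar expansion.} We follow the L\'evy--Ciesielski expansion of Brownian motion. Split the time axis wherever $\alpha_t=0$. The resulting groups of vectors $v_t$ are mutually orthogonal. Within a group, start from $\tau=1$ and set $\tau_{t+1}:=\tau_t/\alpha_t^2$. The functions $F_t:=\tau_t^{-1/2}\mathbf{1}_{[0,\tau_t]}$ have the same inner products as the $v_t$. Thus $v_t\mapsto F_t$ extends to a linear isometry $\iota$ from their span into $L^2(0,\infty)$.

Let $(e_J)$ be the orthonormal Haar basis of this space, indexed by all dyadic intervals $J$, and put $b_J:=\iota^*e_J$. Then $\sum_Jb_Jb_J^\top$ is the projection onto the span of the group, and $v_t=\sum_J\langle F_t,e_J\rangle b_J$. A coefficient vanishes unless $\tau_t$ is interior to $J$, which happens for at most one interval of each length. With $u:=|J|/(2\tau_t)$, that coefficient has size at most
\begin{equation*}
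\frac{\min\{\tau_t,|J|/2\}}{\sqrt{\tau_t|J|}}=2^{-1/2}\min\{u^{1/2},u^{-1/2}\}.
\end{equation*}
The absolute values of the coefficients therefore sum to at most $\sqrt2/(1-2^{-1/2})<4.9$.

Keep finitely many nonzero $b_J$ from each group, so that every $v_t$ is approximated within $0.1/\sqrt k$ by its truncated expansion. Call this family $\mathcal{B}_i$. Let $\mathcal{B}$ consist of $\mathcal{B}_1,\dots,\mathcal{B}_m$ and the standard basis of $\R^k$, with repetitions allowed. Each $b\in\mathcal{B}$ has $|b|\leq1$, and
\begin{equation} \label{eq:frame}
\textstyle\sum_{b\in\mathcal{B}}bb^\top\preceq(m+1)I.
\end{equation}
Moreover, if $|b^\top y|\leq c$ for all $b\in\mathcal{B}$, then $|y|\leq c\sqrt k$, so every $|\zeta_{t,i}|$ is at most $5c$. Hence $|\zeta_t|\leq5c\sqrt m$ for all $t$.

\textit{Step 3) The density.} Set $R:=\sqrt{2\ln(6m+7)}$. Let $\chi(x):=(1-u^2)_+^3$, where $u:=(|x|-R)_+$, and define
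\begin{equation*}
\varphi(y)\propto e^{-|y|^2/2}\prod_{b\in\mathcal{B}}\chi(b^\top y).
\end{equation*}
This density has compact support and a Lipschitz gradient. On its support, $|\zeta_t|\leq5(R+1)\sqrt m$. For $m\geq3$, we have $R+1\leq1.4R$ and $6m+7\leq9m$, so this bound is at most $\kappa_m/\sqrt2$. Any $a^\top\xi_t$ has the form $a'^\top\zeta_t$ with $|a'|^2=\mathrm{Var}(a^\top\xi_t)$, which proves property 3.

\textit{Step 4) The Fisher information.} On $|x|<R+1$, the function $\psi:=-\ln\chi$ is even and convex. It satisfies $\psi''=0$ for $|x|<R$, and $\chi\psi''=6(1-u^4)\leq6$ for $R<|x|<R+1$. Since $\int\nabla^2\varphi\,dy=0$,
\begin{equation} \label{eq:fisher}
\int_{\varphi>0}\frac{\nabla\varphi\nabla\varphi^\top}{\varphi}\,dy=I+\sum_{b\in\mathcal{B}}\E_\varphi[\psi''(b^\top y)]\,bb^\top.
\end{equation}
By Pr\'ekopa's theorem \cite{prekopa}, marginals of log-concave functions are log-concave. As $|b|\leq1$, the density of $b^\top y$ under $\varphi$ is therefore proportional to $\chi(x)e^{-x^2/2}\nu(x)$ for an even log-concave function $\nu$. In particular, $\nu$ is nonincreasing in $|x|$. If $\nu(R)=0$, the expectation in \eqref{eq:fisher} is zero. Otherwise, comparing $\nu$ with $\nu(R)$ gives, for a standard normal variable $g$,
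\begin{equation*}
\E_\varphi[\psi''(b^\top y)]\leq\frac{6\,\mathbb{P}(|g|>R)}{\mathbb{P}(|g|\leq R)}\leq\frac1{m+1},
\end{equation*}
because $\mathbb{P}(|g|>R)\leq e^{-R^2/2}=1/(6m+7)$. Property 2 now follows from \eqref{eq:frame} and \eqref{eq:fisher}. \hfill$\square$

\end{document}
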